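# A Sharp Global Error Bound for Uniquely Solvable Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order cone complementarity problem (SOCCP) over a product of second-order cones, $k$ of which have dimension at least three. For affine mappings, we prove that uniqueness of the solution for every choice of the constant terms is enough for a global error bound. Near the solution, the bound has exponent $2^{-k}$ in the natural residual and $2^{-k-2}$ in the merit functions of Chi, Wan, and Hao. Neither exponent depends otherwise on the dimensions of the cones, and no monotonicity or Cartesian $P$-property is assumed. The first exponent is best possible for every product of cones, and the second is best possible whenever the product has a one-dimensional factor. The same bounds hold for nonlinear mappings whose increments come from a compact family of matrix pairs with this uniqueness property.

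## 1. Introduction

Given continuous mappings $F,G:R^n\to R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in R^n$ such that

$$F(\zeta)\in K,\qquad G(\zeta)\in K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}$, $n=n_1+\cdots+n_m$, and

$$K^{n_i}=\{(x_1;x_2)\in R\times R^{n_i-1}: x_1\ge\|x_2\|\}.$$

A factor is nonpolyhedral exactly when $n_i\ge3$. Throughout the paper,

$$k:=\#\{i:n_i\ge3\},\qquad \gamma:=2^{-k}. \tag{2}$$

Many methods for (1) drive a residual or a merit function to zero [1–3]. The simplest choice is the natural residual

$$r(\zeta):=F(\zeta)-(F(\zeta)-G(\zeta))_+ . \tag{3}$$

Chi, Wan, and Hao [3] introduced the merit functions

$$f(\zeta):=\sum_{i=1}^m\psi(F_i(\zeta),G_i(\zeta)),\qquad \psi(x,y):=\frac{\tau_1}{2}\|(x\circ y)_+\|^2+\frac12\|\phi(x,y)_+\|^2, \tag{4}$$

where $\tau_1>0$, $\tau_2\in(0,4)$, and

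$$\phi(x,y):=\sqrt{x^2+y^2+(\tau_2-2)(x\circ y)}-x-y.$$

They proved that $\|\zeta-\zeta^*\|\le\kappa f(\zeta)^{1/4}$ if a solution $\zeta^*$ exists and $F,G$ have the joint uniform Cartesian $P$-property. That property requires a constant $\rho>0$ with

$$\max_i\,\langle F_i(\zeta)-F_i(\zeta'),G_i(\zeta)-G_i(\zeta')\rangle\ge\rho\|\zeta-\zeta'\|^2\quad\text{for all }\zeta,\zeta'. \tag{5}$$

Their result weakened the joint strong monotonicity used by Chen [2]. It raises the question of how far the hypothesis can be weakened.

For linear problems over the nonnegative orthant the answer is classical. Unique solvability for all constant terms is equivalent to the $P$-matrix property [4], which gives a global Lipschitzian error bound [5].

Over nonpolyhedral cones these notions separate. The globally uniquely solvable (GUS) property was studied in [6, 7] and characterized for a single second-order cone by Yang and Yuan [8]. The Cartesian $P$-property of Chen and Qi [9] is strictly stronger. The GUS property does not imply Lipschitz continuity of the solution map, as Lyapunov transformations already show [6, 10].

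The available error bounds leave this case unresolved. The conditions of Ye and Zhou [11] give local Lipschitzian bounds, which can fail under the GUS property. Łojasiewicz inequalities give some Hölder exponent for affine data, but general estimates such as [12] decay exponentially with $n$. The facial reduction bounds of Sturm [13] and Lourenço [14] concern convex feasibility systems. They do not apply directly to nonmonotone complementarity problems.

In this paper we determine the worst-case exponent under the GUS property alone. For affine $F$ and $G$ with this property, we prove that

$$\|\zeta-\zeta^*\|\le\kappa\big(\|r(\zeta)\|+\|r(\zeta)\|^{\gamma}\big),\qquad \|\zeta-\zeta^*\|\le\kappa\big(f(\zeta)^{1/2}+f(\zeta)^{\gamma/4}\big) \tag{6}$$

for all $\zeta\in R^n$. In particular, a problem over one cone of any dimension has a square-root error bound in the natural residual. The hypothesis cannot be weakened if (6) is to hold for all constant terms. The exponent $\gamma$ cannot be increased for any $K$, and $\gamma/4$ cannot be increased if $K$ has a one-dimensional factor. We also prove (6) for nonlinear mappings satisfying Condition 9 below. We know of no earlier dimension-free exponent under the GUS property alone.

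The proof uses a penalization argument from the theory of metric regularity [15], applied to differences of complementary pairs. Its multiplier lies close to an explicit cone of linear functionals, and a topological argument shows that the GUS property excludes those functionals. Our extremal example uses repeated squaring, an idea familiar from [13].

Section 2 collects preliminaries. Section 3 proves the main inequality for differences of complementary pairs. Section 4 derives the error bounds and the boundedness of level sets. Section 5 proves sharpness, and Section 6 concludes.

All norms of vectors are Euclidean. We write $x_+$ for the projection of $x$ onto the relevant cone and $(x_1;x_2)$ for a column vector. For $z=(x,y)\in R^n\times R^n$, the $i$th block is $z_i=(x_i,y_i)$.

## 2. Preliminaries

On a single block, the Jordan product is $x\circ y=(x^Ty;\,x_1y_2+y_1x_2)$, with unit $e=(1;0)$. It satisfies $\langle x\circ y,w\rangle=\langle x,y\circ w\rangle$. If $n_i\ge2$, every $x$ has a spectral factorization $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, where

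$$\lambda_j=x_1+(-1)^j\|x_2\|,\qquad u^{(j)}=\tfrac12\big(1;(-1)^ju\big),$$

and $u$ is a unit vector with $x_2=\|x_2\|u$. The vectors $x^2$, $x_+$, and (for $x$ in the cone) $\sqrt x$ are obtained by applying the corresponding scalar functions to $\lambda_1,\lambda_2$.

**Lemma 1** (see [16, Proposition 3.4]). *If $w\in K^{n_i}$ and $w^2-x^2\in K^{n_i}$, then $w-x\in K^{n_i}$.*

We also use two standard topological facts [17]. A continuous injective map from an open subset of $R^n$ into $R^n$ is a homeomorphism onto an open set (invariance of domain). The identity map of a sphere is not homotopic to a constant.

Define the set of complementary pairs and its difference set by

$$\mathcal C:=\{(x,y)\in K\times K:\langle x,y\rangle=0\},\qquad \mathcal R:=\mathcal C-\mathcal C.$$

They are the products of the corresponding sets $\mathcal C_i$ and $\mathcal R_i$ for the blocks. If $n_i\ge 2$, we call a pair in $\mathcal C_i$ *full* when both components are nonzero. The full pairs are exactly

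$$\big(a(1;u),\,b(1;-u)\big),\qquad a,b>0,\quad \|u\|=1. \tag{7}$$

For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal C_i$, we have

$$\langle x-x',y-y'\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0. \tag{8}$$

**Definition 2.** A pair $(A,B)$ of $n\times n$ matrices has the *GUS property* if, for all $p,q\in R^n$, problem (1) with $F(\zeta)=A\zeta+p$ and $G(\zeta)=B\zeta+q$ has at most one solution.

Existence then follows from Theorem 11. Thus, for $A=I$, this is the usual GUS property of $B$.

**Lemma 3.** *The pair $(A,B)$ has the GUS property if and only if $(Av,Bv)\in\mathcal R$ implies $v=0$. In that case, $L=\{(Av,Bv):v\in R^n\}$ satisfies*

$$\dim L=n,\qquad L\cap\mathcal R=\{0\}. \tag{9}$$

*Proof.* If two solutions differ by $v$, then $(Av,Bv)\in\mathcal R$. Conversely, if $(Av,Bv)=z-z'$ with $z,z'\in\mathcal C$, then both $0$ and $v$ solve the problem with $(p,q)=z'$. The last assertion follows because $0\in\mathcal R$. □

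By (8), affine mappings satisfying (5) have the GUS property.

## 3. Differences of Complementary Pairs

In this section, $L$ is a subspace of $R^n\times R^n$ satisfying (9), and $\Pi$ is the orthogonal projection onto $L^\perp$.

We may assume that each $n_i$ is either $1$ or at least $3$. Indeed, an orthogonal map takes $K^2$ to $K^1\times K^1$. This replacement preserves distances and $k$, and at most doubles $m$.

Let $\ell(z)$ be the sum of the first coordinates of all the $x_i$ and $y_i$. We use the same notation on a single block. For $z\in K\times K$,

$$\|z\|\le\sqrt2\,\ell(z),\qquad \ell(z)\le\sqrt{2m}\,\|z\|. \tag{10}$$

Consider a block with $n_i\ge3$, and let $S$ be the unit sphere of $R^{n_i-1}$. We identify a linear functional $\xi=(\xi^x,\xi^y)$ on this block with the pair of affine functions

$$g(u)=\langle\xi^x,(1;u)\rangle,\qquad h(u)=\langle\xi^y,(1;-u)\rangle.$$

The value of $\xi$ at the pair (7) is $ag(u)+bh(u)$. The functional $\ell$ corresponds to the constant functions $(1,1)$.

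For an affine function $w(u)=w_0+\bar w^Tu$, put $\|w\|^2=w_0^2+\|\bar w\|^2$. Then $\|\xi\|^2=\|g\|^2+\|h\|^2$. For $u\in S$, define

$$\omega_u(v):=1-u^Tv.$$

If $w\ge0$ on $S$, then $w_0\ge\|\bar w\|$. Hence, for every $u\in S$,

$$\|w-w_0\omega_u\|^2=\|\bar w+w_0u\|^2\le2w_0\,w(u). \tag{11}$$

**Definition 4.** If $n_i\ge3$, let $\mathcal D_i$ consist of the pairs $(g,h)=(\alpha w,\beta w)$, with $\alpha,\beta\in R$ and $w$ affine, that satisfy at least one of the following:

- (D1) $\alpha\beta=0$;
- (D2) $\alpha\beta\le0$ and $|w_0|\le\|\bar w\|$;
- (D3) $|w_0|=\|\bar w\|$.

If $n_i=1$, let $\mathcal D_i=\{(g,h)\in R^2:gh=0\}$. Put $\mathcal D=\mathcal D_1\times\cdots\times\mathcal D_m$.

The set $\mathcal D$ is a closed cone. By (D3), $\mathcal D_i$ contains $(g,h)$ whenever both functions belong to the same line $R\omega_u$.

**Lemma 5.** *We have $L^\perp\cap\mathcal D=\{0\}$.*

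*Proof.* Suppose that $0\ne\xi\in L^\perp\cap\mathcal D$. For each $i$, we construct a continuous injective map $\chi_i$ from an open neighborhood of $0\in R^{n_i}$ into $\mathcal C_i$ such that $\langle\xi_i,\chi_i(\cdot)\rangle$ is a quadratic form. The form may be degenerate or zero.

*Case 1.* If $g=0$, take $\chi_i(s)=(e+s,0)$. If $h=0$, take $\chi_i(s)=(0,e+s)$. The form is zero. This case includes all one-dimensional blocks.

In the remaining cases we use the full pairs (7). They form a manifold of dimension $n_i$, on which $\xi_i$ equals $(\alpha a+\beta b)w(u)$.

*Case 2.* Suppose that $\alpha\beta<0$ and $|w_0|<\|\bar w\|$. Then $\alpha a+\beta b$ vanishes at some positive $(a,b)$, and $w|_S$ has a regular zero. Near such a point, these two functions can be taken as the first two local coordinates. The form is $s_1s_2$.

*Case 3.* Suppose that $\alpha\beta\ne0$ and $|w_0|=\|\bar w\|>0$. After rescaling, $w=\omega_{u_0}$ for some $u_0\in S$, so $w(u)=\|u-u_0\|^2/2$ on $S$. Choose positive $(a_0,b_0)$ with $\alpha a_0+\beta b_0\ne0$. Near $(a_0,b_0,u_0)$, use the coordinates $a-a_0$, $b-b_0$, and $s\in u_0^\perp$. Here $s$ has the direction of the projection of $u$ onto $u_0^\perp$, and its length is $\sqrt{|\alpha a+\beta b|/2}\,\|u-u_0\|$. The form is $\pm\|s\|^2$.

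Let $\chi$ be the product of these maps. By (9), $\Pi\chi$ is a continuous injective map from an open subset of $R^n$ into the $n$-dimensional space $L^\perp$. It is therefore a homeomorphism onto an open set. Moreover,

$$Q(s):=\langle\xi,\Pi\chi(s)\rangle=\langle\xi,\chi(s)\rangle$$

is a quadratic form.

Choose an open ball $V$ about $\Pi\chi(0)$ inside the image. The half-ball $V^-=\{v\in V:\langle\xi,v\rangle<0\}$ is nonempty and convex. In particular, $Q$ takes negative values. After a linear change of variables,

$$Q(s)=-\|s_-\|^2+Q_+(s_+),$$

where $s_-$ has positive dimension and $Q_+\ge0$.

A sufficiently small sphere $\{\|s_-\|=\delta,\ s_+=0\}$ is mapped into $V^-$. Contract its image in $V^-$ and pull the contraction back. The resulting homotopy stays in $\{Q<0\}$, where $s_-\ne0$. Composing it with $s\mapsto\delta s_-/\|s_-\|$ contracts the identity map of the sphere. This is a contradiction. □

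By Lemma 5 and compactness,

$$\mu=\mu(L):=\min\{\operatorname{dist}(\xi,\mathcal D):\xi\in L^\perp,\ \|\xi\|=1\}\in(0,1]. \tag{12}$$

We next show how functionals close to $\mathcal D$ arise. Call $z\in\mathcal C_i$ *stationary* for a linear functional if that functional is nonnegative on $c'(0)$ for every smooth curve $c:[0,1)\to\mathcal C_i$ with $c(0)=z$.

Let $n_i\ge3$, and let $z=(x,y)$ be stationary for $(g,h)$. Then the following hold.

- (S1) If $y=0$, then $g\ge0$ on $S$. If $x$ is interior to the cone, then $g=0$.
- (S2) If $z$ is the full pair (7), then $g(u)=h(u)=0$ and $ag+bh\in R\omega_u$.
- (S3) If $z=(a(1;u),0)$ with $a>0$ and $u\in S$, then $g\in R\omega_u$ and $h(u)\ge0$.

For (S1), move $x$ inside the cone. For (S2), vary $a$, $b$, and $u$. For (S3), varying $a$ gives $g(u)=0$, so (S1) and (11) give $g\in R\omega_u$. The curve $(x,t(1;-u))$ gives $h(u)\ge0$.

The analogous statements hold with $x$ and $y$ exchanged. Indeed, with $J=\operatorname{diag}(1,-I)$, the isometry $(x,y)\mapsto(Jy,Jx)$ preserves $\mathcal C_i$ and $\ell$ and exchanges $g$ with $h$.

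**Lemma 6.** *Let $0<\sigma\le1$, and let $\xi$ be a functional on the $i$th block with $\|\xi\|\le2$. Suppose that $z=(x,y)$ is stationary for $\sigma\ell+\xi$ and $z'=(x',y')$ is stationary for $\sigma\ell-\xi$.*

(i) *If $n_i=1$, then $\operatorname{dist}(\xi,\mathcal D_i)\le\sigma$.*

(ii) *If $n_i\ge3$, $\ell(z+z')\le3$, and $\eta:=\min\{\|x-x'\|,\|y-y'\|\}>0$, then*

$$\operatorname{dist}(\xi,\mathcal D_i)\le\frac{70\sqrt\sigma}{\eta}. \tag{13}$$

*Proof.* Write $\xi=(g,h)$.

(i) If one of $x,y,x',y'$ is positive, then $g$ or $h$ equals $\pm\sigma$. If all four vanish, stationarity gives $\sigma\pm g\ge0$. In either case, $\min\{|g|,|h|\}\le\sigma$.

(ii) By (10), $\eta\le5$. If one of $x,y,x',y'$ is interior to the cone, then (S1) shows that $g$ or $h$ is the constant $\pm\sigma$. Then (13) follows from (D1).

Assume that none is interior. We may exchange $x$ with $y$ as above. We may also exchange $z$ with $z'$ while replacing $\xi$ by $-\xi$. Three cases remain.

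*Case 1: both pairs are full.* Let their parameters in (7) be $(a,b,u)$ and $(a',b',u')$. Put

$$w=h-g,\qquad t=\frac b{a+b},\qquad t'=\frac{b'}{a'+b'}.$$

By (S2), $g(u)=h(u)=-\sigma$ and $g(u')=h(u')=\sigma$. Thus $w(u)=w(u')=0$. Also, for some $\alpha,\alpha'\in R$,

$$\sigma+g+tw=\alpha\omega_u,\qquad \sigma-g-t'w=\alpha'\omega_{u'}. \tag{14}$$

Evaluate the first identity at $u'$ and the second at $u$. This gives

$$\alpha(1-u^Tu')=\alpha'(1-u^Tu')=2\sigma,$$

so $\alpha=\alpha'>0$. Comparing constant terms in the first identity gives $\alpha\le3$.

With $\bar t=(t+t')/2$, subtraction in (14) yields

$$j:=g+\bar tw=\frac\alpha2(\omega_u-\omega_{u'}),\qquad \|j\|^2=\frac{\alpha^2}{2}(1-u^Tu')=\alpha\sigma.$$

Now $(g,h)=(-\bar tw,(1-\bar t)w)+(j,j)$. The first pair satisfies (D2), because $w$ vanishes at a point of $S$. Hence $\operatorname{dist}(\xi,\mathcal D_i)\le\sqrt{6\sigma}$, which implies (13).

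*Case 2: exactly one pair is full.* We may assume that $z$ is given by (7) and that $y'=0$. By (S1) and (S2), the function $\sigma-g$ is nonnegative on $S$ and equals $2\sigma$ at $u$. Its constant term is at most $3$. Therefore (11) gives

$$\operatorname{dist}(\sigma+g,R\omega_u)\le2\sigma+\sqrt{12\sigma}\le6\sqrt\sigma.$$

By (S2), $a(\sigma+g)+b(\sigma+h)\in R\omega_u$. Since $a\le3$ and $\sqrt2\,b=\|y-y'\|\ge\eta$, we obtain

$$\operatorname{dist}(\sigma+h,R\omega_u)\le\frac ab\,6\sqrt\sigma\le\frac{30\sqrt\sigma}{\eta}.$$

Thus (D3) gives

$$\operatorname{dist}(\xi,\mathcal D_i)\le2\sigma+6\sqrt\sigma+\frac{30\sqrt\sigma}\eta\le\frac{70\sqrt\sigma}\eta.$$

*Case 3: neither pair is full.* Since $\eta>0$, we may assume that $z=(a(1;u),0)$ with $a>0$ and that $x'=0$. By (S3), $\sigma+g\in R\omega_u$ and $h(u)\ge-\sigma$. By (S1), $\sigma-h\ge0$ on $S$. Its value at $u$ is at most $2\sigma$, so (11) gives $\operatorname{dist}(\sigma-h,R\omega_u)\le\sqrt{12\sigma}$. Hence $\operatorname{dist}(\xi,\mathcal D_i)\le6\sqrt\sigma$, which implies (13). □

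For $d=(d^x,d^y)\in R^n\times R^n$, put $\eta_i(d):=\min\{\|d_i^x\|,\|d_i^y\|\}$. Also put

$$\mathcal N:=\{i:n_i\ge3\},\qquad \Lambda:=300\sqrt m/\mu .$$

The next lemma gives a linear estimate whenever the numbers $\eta_i$ have a quadratic gap.

**Lemma 7.** *Let $d^0=z^0-z'^0$, where $z^0,z'^0\in\mathcal C$ and $\ell(z^0+z'^0)\le1$. Suppose that $\mathcal I\subset\mathcal N$ and $\sigma>0$ satisfy*

$$\|\Pi d^0\|+\sum_{i\in\mathcal I}\eta_i(d^0)\le\sigma,\qquad \eta_i(d^0)\ge\Lambda\sqrt\sigma\quad(i\in\mathcal N\setminus\mathcal I). \tag{15}$$

*Then $\|d^0\|\le\Lambda^2\sigma$.*

*Proof.* Since $\|d^0\|\le\sqrt2$, we may assume that $\sigma<2/\Lambda^2$. In particular, $\sigma<1$.

For $i\in\mathcal I$, let $T_i$ be whichever of $R^{n_i}\times\{0\}$ and $\{0\}\times R^{n_i}$ is closer to $d_i^0$. Both subspaces lie in $\mathcal R_i$, because $K^{n_i}-K^{n_i}=R^{n_i}$. Obtain $d^1$ from $d^0$ by projecting these blocks onto $T_i$. Then

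$$\|d^1-d^0\|\le\sigma,\qquad\|\Pi d^1\|\le\sigma.$$

Consider the function

$$E=\|\Pi d\|+\frac\mu2\sqrt{\|d-d^1\|^2+\sigma^2}+\sigma\sum_{i\notin\mathcal I}\ell(z_i+z_i'). \tag{16}$$

Its variables are $d_i\in T_i$ for $i\in\mathcal I$, and $z_i,z_i'\in\mathcal C_i$ for $i\notin\mathcal I$. For the latter indices we set $d_i=z_i-z_i'$. Thus $d\in\mathcal R$ at every feasible point.

The feasible set is closed, and $E$ is continuous and coercive, so a minimizer exists. The original pairs give a feasible point with $d=d^1$ and $E\le3\sigma$. Hence the minimizer satisfies

$$\|d-d^1\|\le6\sigma/\mu,\qquad \sum_{i\notin\mathcal I}\ell(z_i+z_i')\le3. \tag{17}$$

We claim that $\Pi d=0$. Otherwise, the sum of the first two terms of (16) is differentiable at $d$. Its gradient $\xi$ differs from the unit vector $\Pi d/\|\Pi d\|\in L^\perp$ by at most $\mu/2$. Therefore

$$\|\xi\|\le2,\qquad \operatorname{dist}(\xi,\mathcal D)\ge\mu/2. \tag{18}$$

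For $i\in\mathcal I$, optimality gives $\xi_i\perp T_i$, so $\xi_i\in\mathcal D_i$.

For $i\notin\mathcal I$, optimality shows that $z_i$ is stationary for $\sigma\ell+\xi_i$ and $z_i'$ is stationary for $\sigma\ell-\xi_i$. If also $i\in\mathcal N$, then (15) and (17) give

$$\eta_i(d)\ge\Lambda\sqrt\sigma-6\sigma/\mu\ge\Lambda\sqrt\sigma/2.$$

By Lemma 6, every block now satisfies $\operatorname{dist}(\xi_i,\mathcal D_i)\le140/\Lambda$. Consequently,

$$\operatorname{dist}(\xi,\mathcal D)\le140\sqrt m/\Lambda<\mu/2,$$

contradicting (18).

Thus $d\in L\cap\mathcal R=\{0\}$. By (17), $\|d^0\|\le\sigma+6\sigma/\mu\le\Lambda^2\sigma$. □

**Theorem 8.** *Let $L$ satisfy (9), and put $C=8\sqrt{2m}\,\Lambda^4$. Then, for all $z,z'\in\mathcal C$,*

$$\|z-z'\|\le C\operatorname{dist}(z-z',L)^{\gamma}\,(\|z\|+\|z'\|)^{1-\gamma}. \tag{19}$$

*Proof.* Put $d=z-z'$ and $\varepsilon=\|\Pi d\|$. If $\varepsilon=0$, then $d=0$ by (9). Otherwise, by homogeneity and (10), it suffices to prove $\|d\|\le8\Lambda^4\varepsilon^\gamma$ when $\ell(z+z')=1$.

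Number the nonpolyhedral blocks so that $\eta_1(d)\le\cdots\le\eta_k(d)$, and set

$$\sigma_j=\varepsilon+\eta_1(d)+\cdots+\eta_j(d),\qquad 0\le j\le k.$$

Applying (10) to the blocks gives $\varepsilon\le\sqrt2$ and $\sigma_j\le2\sqrt2$.

Let $j$ be the first index such that either $j=k$ or $\eta_{j+1}(d)\ge\Lambda\sqrt{\sigma_j}$. For $i<j$,

$$\sigma_{i+1}\le\sigma_i+\Lambda\sqrt{\sigma_i}\le2\Lambda\sqrt{\sigma_i}.$$

Induction gives $\sigma_j\le4\Lambda^2\varepsilon^{2^{-j}}\le8\Lambda^2\varepsilon^\gamma$. Lemma 7, with $\mathcal I=\{1,\dots,j\}$ and $\sigma=\sigma_j$, completes the proof. □

The constant in (19) depends only on $m$ and $\mu(L)$.

## 4. Global Error Bounds and Bounded Level Sets

We return to arbitrary dimensions $n_i\ge1$. To treat affine and nonlinear problems together, we impose the following condition.

**Condition 9.** There is a compact set $\mathcal M$ of matrix pairs with the GUS property such that, for all $\zeta,\zeta'\in R^n$, some $(A,B)\in\mathcal M$ satisfies

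$$F(\zeta)-F(\zeta')=A(\zeta-\zeta'),\qquad G(\zeta)-G(\zeta')=B(\zeta-\zeta').$$

For affine mappings with the GUS property, $\mathcal M$ is a single pair. For continuously differentiable mappings, the condition holds if all Jacobian pairs lie in a compact convex set of GUS pairs.

First, we compare the merit function with the natural residual. The estimate for $\phi_+$ in the proof is a variant of one of Pan and Chen [18].

**Lemma 10.** *There is a constant $c$, depending only on $m,\tau_1,\tau_2$, such that*

$$\|r(\zeta)\|\le c\big(f(\zeta)^{1/2}+f(\zeta)^{1/4}\big)\quad\text{for all }\zeta. \tag{20}$$

*Proof.* It suffices to consider one block. Put

$$r=x-(x-y)_+,\qquad \nu=\max\{\|(-x)_+\|,\|(-y)_+\|\}.$$

Let $w=\phi(x,y)+x+y$, which belongs to the cone. Then

$$w^2-\Big(y+\frac{\tau_2-2}{2}x\Big)^2=\frac{\tau_2(4-\tau_2)}4x^2 .$$

By Lemma 1, $\phi(x,y)+\frac{4-\tau_2}2x$ belongs to the cone. The same holds with $y$ in place of $x$. The function $\|a_+\|=\operatorname{dist}(a,-K^{n_i})$ does not decrease when an element of the cone is added to $a$. Hence

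$$\nu\le\frac{2}{4-\tau_2}\|\phi(x,y)_+\|. \tag{21}$$

We next show that

$$\|r\|\le2\sqrt{2\|(x\circ y)_+\|}+4\nu. \tag{22}$$

For $n_i=1$, this follows from $r=\min\{x,y\}$. For $n_i\ge2$, put $s=(x-y)_+$ and $s'=(y-x)_+$. Then $x=s+r$, $y=s'+r$, and $s\circ s'=0$.

Let $\lambda=\max\{r_1+\|r_2\|,0\}$. Since $r\circ r_+=(r_+)^2$ belongs to the cone,

$$\langle x\circ y,r_+\rangle=\langle s+s',(r_+)^2\rangle+\langle r^2,r_+\rangle\ge\lambda^3/2.$$

The left side is at most $\lambda\|(x\circ y)_+\|$. Therefore $\lambda^2\le2\|(x\circ y)_+\|$.

Each spectral vector $u^{(j)}$ of $x-y$ is orthogonal to $s$ or to $s'$. Thus $\langle r,u^{(j)}\rangle$ equals $\langle x,u^{(j)}\rangle$ or $\langle y,u^{(j)}\rangle$, and is at least $-\nu$. Adding these two inequalities gives $r_1\ge-2\nu$. Together with $r_1+\|r_2\|\le\lambda$, this bounds both $|r_1|$ and $\|r_2\|$ by $\lambda+2\nu$, and proves (22).

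Combining (21) and (22) and summing over the blocks gives (20). □

**Theorem 11.** *Suppose that $F$ and $G$ satisfy Condition 9. Then (1) has a unique solution $\zeta^*$. Put $z^*=(F(\zeta^*),G(\zeta^*))$.*

(i) *There is a constant $\kappa_0$, depending only on $K$ and $\mathcal M$, such that*

$$\|\zeta-\zeta^*\|\le\kappa_0\big(\|r(\zeta)\|+\|z^*\|^{1-\gamma}\|r(\zeta)\|^\gamma\big)\quad\text{for all }\zeta\in R^n. \tag{24}$$

(ii) *Both bounds in (6) hold for some $\kappa$, and all level sets of $f$ are bounded.*

*Proof.* For $(A,B)\in\mathcal M$, the subspace $L$ of Lemma 3 depends continuously on $(A,B)$, and $\mu(L)$ depends continuously on $L$. By compactness, (19) holds with one constant $C\ge1$ for all these subspaces. There is also $c_0>0$ such that $\|(Av,Bv)\|\ge c_0\|v\|$ for every $(A,B)\in\mathcal M$ and every $v$.

Take $\zeta,\zeta'\in R^n$ and $z,z'\in\mathcal C$. Put

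$$\varepsilon=\big\|\big(F(\zeta)-F(\zeta'),\,G(\zeta)-G(\zeta')\big)-(z-z')\big\|,\qquad s=\|z-z'\|.$$

Condition 9 and Theorem 8 give

$$s\le C\varepsilon^\gamma(s+2\|z'\|)^{1-\gamma},\q\quad c_0\|\zeta-\zeta'\|\le s+\varepsilon.$$

If $s\ge\|z'\|$, the first inequality yields $s\le(3C)^{1/\gamma}\varepsilon$. Otherwise, it yields $s\le3C\|z'\|^{1-\gamma}\varepsilon^\gamma$. Hence

$$\|\zeta-\zeta'\|\le\kappa_1\big(\varepsilon+\|z'\|^{1-\gamma}\varepsilon^\gamma\big), \tag{25}$$

where $\kappa_1$ depends only on $K$ and $\mathcal M$.

For every $\zeta$, the pair

$$z(\zeta):=\big(F(\zeta)-r(\zeta),\,G(\zeta)-r(\zeta)\big)=\big((F(\zeta)-G(\zeta))_+,\,(G(\zeta)-F(\zeta))_+\big)$$

belongs to $\mathcal C$. Apply (25) with $z=z(\zeta)$ and $z'=z(\zeta')$, so that $\varepsilon=\sqrt2\,\|r(\zeta)-r(\zeta')\|$. It follows that $r$ is injective and that $\|r(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$.

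Since $r$ is continuous, its image is closed. By invariance of domain, its image is also open. Thus $r$ is onto and has exactly one zero $\zeta^*$, which is the unique solution of (1).

Taking $\zeta'=\zeta^*$ proves (24), and hence the first bound in (6). Substituting (20) produces only powers of $f$ between $\gamma/4$ and $1/2$. This proves the second bound and the boundedness of level sets. □

For affine problems, we obtain the following equivalence.

**Corollary 12.** *For a pair $(A,B)$, the following are equivalent.*

(i) *The pair has the GUS property.*

(ii) *For all $p,q$, the problem with $F(\zeta)=A\zeta+p$ and $G(\zeta)=B\zeta+q$ satisfies (6) for some $\zeta^*$ and $\kappa$.*

*Moreover, if $(I,M)$ has the GUS property, the solution $x(q)$ of (1) with $F(\zeta)=\zeta$ and $G(\zeta)=M\zeta+q$ satisfies*

$$\|x(q)-x(q')\|\le\kappa\,\|q-q'\|^\gamma(\|q\|+\|q'\|)^{1-\gamma} \tag{26}$$

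*for all $q,q'$, with $\kappa$ depending only on $K$ and $M$.*

*Proof.* Theorem 11 shows that (i) implies (ii). Conversely, (6) forces every solution to equal $\zeta^*$.

For the last assertion, apply (25) with $F(\zeta)=\zeta$, $G(\zeta)=M\zeta$, the points $x(q),x(q')$, and the pairs $z(q),z(q')$, where $z(q)=(x(q),Mx(q)+q)$. Then $\varepsilon=\|q-q'\|$. Taking $q'=0$ first shows that $\|z(q)\|=O(\|q\|)$. Substituting this estimate into (25) gives (26). □

**Remark 13.** For Lipschitz mappings, (5) implies Condition 9. To see this, fix $\zeta\ne\zeta'$. Let $v,p,q$ be the increments of $\zeta,F,G$, divided by $\|\zeta-\zeta'\|$. If $H$ is a common Lipschitz constant, then $\|p\|,\|q\|\le H$, and $\langle p_i,q_i\rangle\ge\rho$ for some $i$.

Let $D$ fix the $i$th block and multiply the other blocks by $\rho/(2H^2)$. Then $\langle p,Dq\rangle\ge\rho/2$. The BFGS matrix

$$W=I-\frac{pp^T}{\|p\|^2}+\frac{Dq(Dq)^T}{\langle p,Dq\rangle}$$

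is positive definite and maps $p$ to $Dq$. Choose an orthogonal matrix $O$ with $Ov=p/\|p\|$, and set $A=\|p\|O$ and $B=D^{-1}WA$. Then $Av=p$, $Bv=q$, and $A^TDB$ is positive definite. By (8) and Lemma 3, $(A,B)$ has the GUS property. These pairs depend continuously on $(i,p,q,O)$, which ranges over a compact set.

Under the stronger hypothesis (5), the bound of [3] has a better exponent when $k\ge1$ and does not need Lipschitz continuity. The next section shows that a loss of exponent is unavoidable under the GUS property.

## 5. Sharpness of the Exponents

We now construct an extremal affine problem for every choice of the cone.

**Theorem 14.** *For all $n_1,\dots,n_m$, there is a problem (1) with $F(\zeta)=\zeta$ and $G(\zeta)=M\zeta+q$ such that $(I,M)$ has the GUS property and the following holds. There are points $\zeta(t)\to\zeta^*$, as $t\downarrow0$, with*

$$\|\zeta(t)-\zeta^*\|\ge t,\qquad \|r(\zeta(t))\|\le t^{2^k}. \tag{27}$$

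*If some $n_i=1$, they also satisfy*

$$f(\zeta(t))\le\frac{\tau_1}{2}\,t^{2^{k+2}}. \tag{28}$$

*Consequently, the exponent $\gamma$ cannot be increased in the first bound of (6) or in (26). If some $n_i=1$, the exponent $\gamma/4$ in the second bound of (6) cannot be increased either.*

*Proof.* On a one-dimensional block, $\phi(t,t)=(\sqrt{\tau_2}-2)t<0$ for $t>0$. Hence

$$\psi(t,t)=\tau_1t^4/2. \tag{29}$$

If $k=0$, take $M=I$ and $q=0$. Let $\zeta(t)$ equal $te$ in one block, chosen one-dimensional if possible, and zero elsewhere. This gives the assertions.

Assume that $k\ge1$ and that the first $k$ blocks are nonpolyhedral. In each of them, use orthonormal coordinates in which the cone is

$$\{(s_1;s_2;s_3;\bar s):s_1,s_2\ge0,\ 2s_1s_2\ge s_3^2+\|\bar s\|^2\}.$$

The component $\bar s$ is absent in dimension three. Let $e_1,e_2,e_3$ be the first three coordinate vectors, and define

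$$N(s_1;s_2;s_3;\bar s):=(s_1;s_3;-s_2;\bar s).$$

We first prove that $(I,N)$ has the GUS property on such a block. Suppose that $v\ne0$ and $(v,Nv)=(x-x',y-y')$ for complementary pairs $(x,y)$ and $(x',y')$. By (8),

$$v_1^2+\|\bar v\|^2=\langle v,Nv\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0.$$

Hence $v_1=0$, $\bar v=0$, and $x+x'$ is orthogonal to $y+y'$.

Both sums are nonzero, since $v\neq0$ and $Nv\neq0$. They therefore lie on boundary rays, which are extreme. Thus $v$ and $Nv$ are multiples of boundary vectors, and each satisfies $2s_1s_2=s_3^2+\|\bar s\|^2$. Their first coordinates vanish, so their third coordinates $v_3$ and $-v_2$ vanish as well. This contradicts $v\ne0$.

If there is a one-dimensional block, choose one and denote its variable by $\zeta_0$. Otherwise, omit the term containing $\zeta_0$ below. Define

$$\begin{aligned}
G_j(\zeta)&=N\zeta_j-e_1-\zeta_{j+1,3}\,e_3 &&(1\le j<k),\\
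G_k(\zeta)&=N\zeta_k-e_1-\zeta_0e_3,\\
G_j(\zeta)&=\zeta_j &&(k<j\le m).
\end{aligned}$$

Let $M$ be the linear part of $G$. If $(v,Mv)\in\mathcal R$, then (8) gives $v_j=0$ for $j>k$. The preceding argument then gives $v_k=0,v_{k-1}=0,\dots,v_1=0$ in turn. Thus $(I,M)$ has the GUS property. The solution has $\zeta_j^*=e_1$ for $j\le k$ and $\zeta_j^*=0$ otherwise.

For $t>0$, set $t_1=t$. Define $a_j\ge1$ and $t_{j+1}$ successively by

$$2a_j^2(a_j-1)=t_j^3,\qquad t_{j+1}=\frac{t_j^2}{2a_j}\qquad(1\le j\le k).$$

Then $t_{k+1}\le t^{2^k}$, and $a_j\to1$ as $t\downarrow0$. Put

$$x_j=(a_j;t_{j+1};t_j;0),\qquad y_j=\frac{t_j}{a_j}(t_{j+1};a_j;-t_j;0).$$

The identity $2a_jt_{j+1}=t_j^2$ shows that $(x_j,y_j)\in\mathcal C_j$. The defining equations also give

$$y_j=(a_j-1;\,t_j;\,-2t_{j+1};\,0)=Nx_j-e_1-t_{j+1}e_3. \tag{30}$$

Let $\zeta_j(t)=x_j$ for $j\le k$. Let $\zeta_0(t)=t_{k+1}$ if this variable is present, and set all other blocks to zero. Then $\zeta(t)\to\zeta^*$. The third coordinate of the first block gives $\|\zeta(t)-\zeta^*\|\ge t$.

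If $\zeta_0$ is present, (30) shows that all other blocks are exactly complementary. They contribute zero to both $r$ and $f$. Therefore $\|r(\zeta(t))\|=t_{k+1}$, and (29) gives $f(\zeta(t))=\tau_1t_{k+1}^4/2$. This proves (27) and (28).

If $\zeta_0$ is absent, only the $k$th block can fail to be complementary, and $G_k(\zeta(t))=y_k+t_{k+1}e_3$. Since projection is nonexpansive, $\|r(\zeta(t))\|\le t_{k+1}$. This proves (27).

Finally, $\zeta-r(\zeta)$ solves the problem whose constant term is $q+(M-I)r(\zeta)$. For $k\ge1$, (27) therefore gives a perturbation of $q$ of size $O(t^{2^k})$ that moves the solution by at least $t-t^{2^k}$. This proves the sharpness of (26). □

## 6. Conclusions

For affine SOCCPs, unique solvability for all constant terms is equivalent to the validity of the global error bounds (6) for all constant terms. The worst exponent for the natural residual and for the solution map is exactly $2^{-k}$, where $k$ counts the nonpolyhedral factors. For the merit functions of [3], the exponent is $2^{-k-2}$, and it is sharp when a one-dimensional factor is present. Under Condition 9, the same error bounds hold for nonlinear mappings, together with existence of a solution and boundedness of level sets.

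These results bound the error of an approximate solution. They do not assert that every stationary point of $f$ is a solution. Lemma 6 uses the geometry of second-order cones, and we leave open the optimal exponent under the GUS property for symmetric cones with an irreducible factor of rank at least three.
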